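# Can Two Environments Reveal the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the worst-case loss of a predictor, over all changes to the shifting mechanisms of an unknown causal model, can be estimated and minimized from samples of two training environments. The graph, the shifting variables and their encoding in the data are unknown, and no useful invariant predictor need exist. We assume that the shifting variables and their parents take at most $m$ joint values, that these can be decoded from a labeled example and all occur in training, and that the second environment is slightly random. The error is the usual uniform convergence rate times a factor independent of the input dimension. With $k$ environments, the exponential part of this factor is $2^{O(m/(k-1))}$, and no algorithm avoids it. On a problem with $N$ inputs that population Invariant Risk Minimization solves from two environments, the optimal sample size is $2^{N/(k-1)}$ up to polynomial factors.

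## 1 INTRODUCTION

Models are rarely deployed in the conditions they were trained in. Suppose we train a classifier on X-rays from two hospitals, both of which tend to image their sickest patients with a portable scanner. The classifier may learn to recognize the scanner, and then fail at a hospital with other habits. Nobody has told us that scanners matter, or what the choice of scanner depends on. Can we still tell, from our two hospitals, how badly the classifier could do at any other?

*Invariant Risk Minimization* (IRM; Arjovsky et al., 2019) approaches this indirectly. It keeps the predictors whose relation to the label is the same in every training environment, and picks the one with the least training loss.

Kamath et al. (2021) examined this reasoning and found one encouraging fact. On a finite space, almost any two members of an analytic family of environments identify all the invariant predictors of the family. They also found three obstacles. Knowing the invariant predictors does not tell us which is best in the worst case. The two-environment argument does not reach infinite input spaces. And exact invariance does not survive sampling.

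It is then natural to ask about the goal directly. Do a few environments determine the worst-case loss? Can it be estimated from samples? How many samples is one more environment worth?

**Our Contributions.** We answer these questions for causal models whose shifts are discrete and decodable. The rest of the model, including the input space, is arbitrary.

In Section 3, we give small examples showing that neither IRM nor worst-group optimization solves this problem.

In Section 4, we show that almost every pair of environments determines the entire family.

In Section 5, we prove our main result: the worst-case loss can be estimated, uniformly over a class of predictors, from samples of any $k\ge2$ randomly perturbed environments. This gives both a learning rule and a criterion for model selection, with no penalty weight to tune.

Finally, in Section 6, we show that the resulting trade-off between environments and samples is unavoidable. For a natural extension of the two-bit problem of Kamath et al., we find its exact exponent.

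## 2 OUT-OF-DISTRIBUTION GENERALIZATION

An environment is a distribution $\mathcal D_\theta$ on $\mathcal X\times\mathcal Y$, and a predictor $f$ has loss $\mathcal L_\theta(f)=\mathbb E_{\mathcal D_\theta}\,\ell(f(X),Y)$ on it. For a family $\mathcal E=\{\mathcal D_\theta:\theta\in\Theta\}$, we want to estimate and minimize
$$\mathcal L_{\mathcal E}(f)=\sup_{\theta\in\Theta}\mathcal L_\theta(f),$$
using only training environments $\theta^1,\dots,\theta^k$.

**Setting 1.** The pair $(X,Y)$ is a measurable function of the variables of a causal model. This is a finite directed acyclic graph in which each variable takes values in a standard Borel space and is drawn from a kernel given its parents.

The kernels of $s\ge1$ variables $V_1,\dots,V_s$, numbered in topological order, *shift*. All other kernels are fixed. Each $V_i$ has finitely many values (at least two), and the tuple $W_i$ of its parents has finitely many values. The kernel of $V_i$ is thus a table $\theta_i(v\mid w)$ whose rows are probability vectors, and $\Theta$ consists of *all* choices of these tables.

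Call $Z=(V_i,W_i)_{i\le s}$ the *state*. Let $\mathcal Z$ be the set of states that have positive probability when all table entries are positive, and discard rows that never occur. We assume:

1. $|\mathcal Z|\le m$;
2. $Z=\varphi^*(X,Y)$ in every environment, for some $\varphi^*:\mathcal X\times\mathcal Y\to\mathcal Z$;
3. every state has probability at least $\mu>0$ under $\theta^1$.

The learner is not given the graph, the $V_i$, or $\varphi^*$. Variables outside $Z$ may be continuous or hidden, and $Y$ itself may shift. The decoder $\varphi^*$ may use the label, since it is only needed in training.

We write $p_\theta$ for the law of $Z$, and abbreviate $\mathcal D_{\theta^e},p_{\theta^e}$ to $\mathcal D_e,p_e$. Every combination of values of the $V_i$ is possible, so $2^s\le|\mathcal Z|$.

### 2.1 Notions of Invariance

IRM asks that $\mathbb E[Y\mid\varphi(X)]$ be the same in all environments. Kamath et al. show that this is too weak to select the right predictor, and that invariance of the joint law of $(\varphi(X),Y)$ is too demanding. We use a more general kind of invariance, and change the selection rule.

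**Definition 1.** Let $A\subseteq B$ and $C$ be events. The triple $(A,B,C)$ is *ratio invariant* between distributions $p$ and $q$ if
$$R_{A,B,C}(p,q):=p(A\cap C)\,p(B)\,q(A)\,q(C)-q(A\cap C)\,q(B)\,p(A)\,p(C)$$
is zero.

When the probabilities are positive, this says that $\Pr[A\mid C]/\Pr[A\mid B]$ is the same under $p$ and $q$. Taking $A=B=\{Y=1\}$, with $C$ a level set of a representation, gives IRM's condition for binary labels. Taking $A=B$, with $C$ the whole space, gives joint invariance.

### 2.2 Algorithms

We use invariances to test guesses about how the environments differ.

**Definition 2.** An *explanation* on a finite set $\mathcal Z$ is a list $h=(\mathcal A_i,\mathcal B_i)_{i=1}^r$ of pairs of partitions of $\mathcal Z$, with $r\le|\mathcal Z|$. Each $\mathcal A_i$ must refine $\mathcal B_i$, and the $\mathcal A_i$ together must separate all points. Write $A_i(z)\subseteq B_i(z)$ for the parts containing $z$, and put
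$$C_0(z)=\mathcal Z,\qquad C_i(z)=A_1(z)\cap\dots\cap A_i(z).$$
The *triples of $h$* are $(A_i(z),B_i(z),C_{i-1}(z))$, for all $i$ and $z$.

The *true* explanation $h^*$ takes $\mathcal A_i$ to be the partition by $(V_i,W_i)$, and $\mathcal B_i$ the partition by $W_i$.

An *intervention* $\pi$ for $h$ gives each part $A\in\mathcal A_i$ a weight $\pi_i(A)\ge0$, with the weights summing to one inside each part of $\mathcal B_i$. It reweights the first environment by
$$\omega_{h,\pi}(z)=\prod_{i=1}^r\frac{\pi_i(A_i(z))}{p_1(A_i(z)\mid B_i(z))}.\tag{1}$$
Let $\mathcal E_h$ be the set of measures obtained from $\mathcal D_1$ by these reweightings. On population distributions, our algorithm has three steps.

1. **Decode.** Take the states to be the level sets of $d\mathcal D_2/d\mathcal D_1$.
2. **Test.** Keep the explanations whose triples are all ratio invariant between the training environments.
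3. **Evaluate.** For each kept $h$, compute the worst loss of $f$ over $\mathcal E_h$. Report the *smallest* of these values.

The last step trusts the most optimistic explanation that fits. Most of our work goes into showing that this is safe.

### 2.3 Related Work

The closest results assume that the structure of the shift is known. Subbaswamy et al. (2021) and Thams et al. (2022) estimate worst-case loss under changes to user-specified mechanisms. Jalaldoust et al. (2024) bound and minimize it given a causal diagram over observed variables; unlike us, they allow shifting variables to have hidden parents. Group DRO (Sagawa et al., 2020) takes groups as given. Bao et al. (2021) infer groups from pairs of environments, but optimize over all their mixtures.

When the structure is unknown, one usually seeks invariant predictors (Peters et al., 2016). Toyota and Fukumizu (2024) prove that IRM is optimal for a particular family, assuming that the training invariances are the true ones. Kühne et al. (2026) give conditions for the stable-blanket predictor to be worst-case optimal, and show that it is not always so. Uncertainty sets are learned from data in linear models by Rothenhäusler et al. (2021) and Shen et al. (2023). Rosenfeld et al. (2021) and Chen et al. (2022) count the environments needed in Gaussian models. We know of no earlier method that attains the worst-case optimum in nonparametric models with unknown graph, targets and encoding.

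We borrow several ideas. The genericity argument follows Meek (1995) and Kamath et al. (2021, Section 5). Our model of random environments follows smoothed analysis (Spielman and Teng, 2004). Decoding by classification appears in Hyvärinen and Morioka (2016) and Misra et al. (2020). The exponent in Section 6 parallels the discrepancy of random vectors (Turner et al., 2020).

## 3 TWO-BIT AND SCRAMBLED ENVIRONMENTS

Let $\mathrm{Rad}(\beta)$ be a random sign that is negative with probability $\beta$. Consider
$$Y\gets\mathrm{Rad}(\tfrac12),\quad V\gets\mathrm{Rad}(\beta),\quad X_1\gets Y\cdot\mathrm{Rad}(\alpha_V),\quad X_2\gets Y\cdot V,\tag{Two-Bit}$$
where only $\beta$ shifts. For $\alpha_+=\alpha_-$, this is the model of Colored-MNIST used by Kamath et al. It satisfies Setting 1 with $m=2$ and $Z=X_2Y$. So does Colored-MNIST itself, where $X_1$ is an image.

Our second family hides the coordinates:
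$$(X_1,Y)\sim\nu,\qquad X_2\sim\theta(\,\cdot\mid X_1,Y),\qquad X\gets\psi(X_1,X_2).\tag{Scrambled}$$
Here $Y\in\{\pm1\}$, the law $\nu$ is fixed, and $\psi$ is an unknown bijection onto $[N]$. We call the set of inputs with a given value of $X_1$ a *cell*. This is Setting 1 with $s=1$ and $m=2N$.

**Proposition 3.** *Run population IRM, with loss $\frac12(\hat y-y)^2$, on two environments.*

*(i) In (Two-Bit), let $\alpha_+\ne\alpha_-$ and $\beta_1\ne\beta_2$ lie in $(0,1)$. Then IRM returns the zero predictor, whose loss is $\frac12$. The predictor $x_1$ has worst-case loss $2\max(\alpha_+,\alpha_-)$.*

*(ii) In (Scrambled), for almost every $\theta^2$, IRM returns $\mathbb E[Y\mid X_1]$, which minimizes $\mathcal L_{\mathcal E}$.*

The proof is in Appendix A. By part (i), IRM can discard a nearly perfect predictor.

**A failure mode of worst-group optimization.** One might decode the states and simply guard against the worst one. This corresponds to the explanation $h_0$ with $r=1$, singleton parts in $\mathcal A_1$, and $\mathcal B_1=\{\mathcal Z\}$. It is correct for (Two-Bit). In (Scrambled), however, each state is a single labeled example, so every classifier has worst-state error $1$. We must also learn which mixtures of states can occur.

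## 4 DO TWO ENVIRONMENTS DETERMINE THE REST?

**Theorem 4.** *In Setting 1, the following holds for Lebesgue-almost every $\theta^2$. The level sets of $d\mathcal D_2/d\mathcal D_1$ are those of $\varphi^*$, the explanation $h^*$ is kept, and*
$$\mathcal E=\mathcal E_{h^*}\subseteq\mathcal E_h\qquad\text{for every kept }h.$$
*In particular, the algorithm of Section 2.2 reports exactly $\mathcal L_{\mathcal E}(f)$, for every $f$ and every nonnegative loss.*

An infinite input space has infinitely many candidate invariances, and a generic environment need not refute all the false ones at once. Decoding leaves finitely many. Each is a polynomial equation in $\theta$, so it holds either everywhere or almost nowhere. Details are in Appendix B.

One environment is not enough, since in (Two-Bit) with $\alpha_+=\alpha_-$ either bit could be the one that shifts. Decodability cannot be dropped either. If a hidden shifting bit chooses between the flip rates $0.05$ and $0.2$, we get (Two-Bit) restricted to $\beta\in[0.05,0.2]$. Training environments from this family also belong to the full one. Yet the classifier $x_2$ has worst-case error $0.2$ in the restricted family and $1$ in the full one.

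## 5 THE WORST CASE FROM FINITE SAMPLES

We now observe $n$ independent examples from each of $k\ge2$ environments. We say that $\theta^2,\dots,\theta^k$ are *$\rho$-smoothed* if each row of each table equals
$$(1-\rho')\,\bar u+\rho'\,U.$$
The probability vector $\bar u$ and the number $\rho'\in[\rho,1]$ are fixed arbitrarily in advance, and may depend on the row and the environment. The vectors $U$ are independent and uniform on their simplices. All training environments may therefore be close together and share the same spurious correlations.

Let $\ell$ take values in $[0,1]$, and let $\mathcal F$ be a class of predictors. Let $\Phi$ be a class of maps $\mathcal X\times\mathcal Y\to[m]$ that contains $\varphi^*$, for some numbering of the states by $1,\dots,|\mathcal Z|$. Let $d\ge1$ bound the VC dimensions of the two families
$$\{\varphi^{-1}(I):\varphi\in\Phi,\ I\subseteq[m]\},\qquad\big\{\{(x,y):\ell(f(x),y)>t\}:f\in\mathcal F,\ t\in\mathbb R\big\}.$$
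We make the usual measurability assumptions. For $\delta\in(0,1)$, put
$$\Delta=4\sqrt{\frac{2d\log(2n+1)+\log(16k/\delta)}{n}}.$$
With hats denoting empirical quantities, the three steps become the following.

1. **Decode.** Choose $\hat m\le m$, a map $\hat\varphi\in\Phi$ with values in $[\hat m]$, and $\hat a\in[0,1]^{\hat m}$ to minimize
$$\tfrac12\hat{\mathbb E}_1\big[\hat a(\hat\varphi)^2\big]+\tfrac12\hat{\mathbb E}_2\big[(1-\hat a(\hat\varphi))^2\big]+5\hat m\,m^2\Delta^2.$$
Let $\hat p_e$ be the empirical law of $\hat\varphi$ in environment $e$.
2. **Test.** Keep the explanations on $[\hat m]$ whose triples all satisfy $|R(\hat p_e,\hat p_1)|\le24\Delta$ for every $e$.
3. **Evaluate.** Define $\hat\omega$ by (1), with $\hat p_1$ in place of $p_1$, and report
$$\hat{\mathcal L}(f)=\min_{h\text{ kept}}\ \max_\pi\ \hat{\mathbb E}_1\big[\hat\omega_{h,\pi}(\hat\varphi(X,Y))\,\ell(f(X),Y)\big].$$

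The weights are well defined on the first sample. The explanation $h_0$ is always kept, so $\hat{\mathcal L}(f)\in[0,1]$.

**Theorem 5.** *In Setting 1, let $\theta^2,\dots,\theta^k$ be $\rho$-smoothed. With probability at least $1-3\delta$ over the environments and samples,*
$$\sup_{f\in\mathcal F}\big|\hat{\mathcal L}(f)-\mathcal L_{\mathcal E}(f)\big|\le\Gamma\Delta,\qquad\Gamma=\left(\frac{(m/\rho)^s\;2^{m/(k-1)}}{\mu\delta}\right)^{c},$$
*where $c$ is an absolute constant. Hence any minimizer $\hat f$ of $\hat{\mathcal L}$ over $\mathcal F$ satisfies*
$$\mathcal L_{\mathcal E}(\hat f)\le\inf_{f\in\mathcal F}\mathcal L_{\mathcal E}(f)+2\Gamma\Delta.$$

Thus $\tilde O(\Gamma^2d/\varepsilon^2)$ samples per environment give excess worst-case loss $\varepsilon$. The input space and the model classes enter only through $d$, as in ordinary supervised learning. The algorithm does not need to know $s$, $\rho$ or $\mu$. Since $\hat{\mathcal L}$ is accurate for every $f\in\mathcal F$, it can also compare models trained by other methods, a difficulty stressed by Gulrajani and Lopez-Paz (2021).

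The proof, in Appendix C, does not try to reject every false explanation. Some may be arbitrarily close to correct, because the fixed kernels are arbitrary. We show instead that a triple which is nearly invariant on the training environments is nearly invariant on all of $\Theta$.

Two observations make this sufficient. First, $R$ is only quadratic in each table, however many mechanisms shift. Second, the worst case is attained at deterministic tables, where each state has probability either $0$ or at least $\mu$. We can therefore divide by probabilities without losing the rate.

**Misspecification.** Suppose the samples come from distributions within total variation $\varepsilon_0$ of the $\mathcal D_e$. The theorem then holds with $\Delta+\sqrt{\varepsilon_0}$ in place of $\Delta$, in both the algorithm and the bound.

**Prior knowledge.** The exponential factor comes from counting at most $6^m$ triples. If we know that a single variable with at most $a$ values shifts, we can restrict the explanations and count only $m^a$ triples. For fixed $a$, two environments and polynomially many samples then suffice.

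## 6 CAN ANY ALGORITHM USE FEWER SAMPLES?

Without such knowledge, the exponential factor is necessary. Consider (Scrambled) with the 0–1 loss, $\mu=1/(8N)$ and $\rho=1/100$. Let $n^*(N,k)$ be the least $n\ge1$ for which some learner, on every such instance, finds with probability at least $\frac12$ a classifier whose worst-case error is within $\frac18$ of optimal.

**Theorem 6.** *There are absolute constants $c_1,c_2>0$ such that, for even $N\ge6$ and $2\le k\le N$,*
$$c_1\,2^{N/(k-1)}-N\ \le\ n^*(N,k)\ \le\ c_2\,N^5\,2^{N/(k-1)}.$$
*In particular, $\log_2n^*(N,k)=N/(k-1)+O(\log N)$.*

Two environments suffice for this problem, as Proposition 3 suggests, but they need about $2^N$ samples. Polynomially many samples suffice exactly when $k=\Omega(N/\log N)$. The lower bound applies to all learners, so no relaxation of IRM's constraints removes it. Since $m=2N$, it also shows that the exponent $m/(k-1)$ in Theorem 5 is optimal up to a constant.

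The exponent has a simple interpretation. Each new environment tests a candidate cell once for each label, and each test has resolution about $n^{-1/2}$. An environment thus supplies about $\log_2n$ bits, while naming a cell takes about $N$. The proof is in Appendix D.

## 7 DISCUSSION

For discrete, decodable shifts, the worst-case loss can be learned directly. Invariance remains central, but its role is to determine which environments are possible. Predictors are then ranked by their worst loss over those environments, whether or not they are invariant.

Counting environments at the population level can also mislead. The problem in Section 6 needs two environments with unlimited data, and nearly linearly many with polynomial data.

Our results have limits. They do not cover continuous shifting variables, or shifting variables with hidden parents. The algorithm enumerates explanations, so it is not efficient in $m$, and its constants are far from practical. We know the exact constant in the exponent only for (Scrambled). Whether polynomial time is achievable there with $k=O(N/\log N)$ remains open.

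## A More details on the examples (from Section 3)

*Proof of Proposition 3.* A representation is invariant exactly when each of its level sets $S$ has the same mean label in both environments (Kamath et al., 2021, Observation 2). Equivalently,
$$\mathcal D_1(S,+1)\,\mathcal D_2(S,-1)=\mathcal D_1(S,-1)\,\mathcal D_2(S,+1).\tag{2}$$

(i) Let $S_\pm=\{x_1:(x_1,\pm1)\in S\}$, and define
$$F(T)=\Pr[\mathrm{Rad}(\alpha_+)\in T]\cdot\Pr[-\mathrm{Rad}(\alpha_-)\in T].$$
Conditioning on $V$ shows that the two sides of (2) differ by $\frac14(\beta_2-\beta_1)\big(F(S_+)-F(-S_-)\big)$. On the four subsets of $\{\pm1\}$, $F$ takes the distinct values $0$, $(1-\alpha_+)\alpha_-$, $\alpha_+(1-\alpha_-)$ and $1$. So (2) forces $S=-S$, and then the mean label on $S$ is zero by symmetry. The loss of $x_1$ is $2\Pr[X_1\ne Y]$, whose maximum over $\beta$ is as stated.

(ii) Unions of cells satisfy (2). Suppose $S$ splits a cell, and draw $\theta^2$ uniformly. Then $\mathcal D_2(S,+1)$ has a density and is independent of $\mathcal D_2(S,-1)$. Since $\mathcal D_1(S,-1)>0$, equation (2) almost surely fails. Thus $X_1$ is the finest invariant representation, and IRM returns $\mathbb E[Y\mid X_1]$.

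A function of $X_1$ has the same loss in every environment. In an environment where $X_2$ is constant, every predictor agrees with a function of $X_1$. So, for any loss, the best function of $X_1$ minimizes $\mathcal L_{\mathcal E}$. ∎

## B More details on identification (from Section 4)

For a state $z=(v_i,w_i)_{i\le s}$, write $t_i(z,\theta)=\theta_i(v_i\mid w_i)$. All entries of $\theta^1$ are positive, because every state has positive probability. Put $r_\theta=p_\theta/p_1$, so that $r_\theta\le1/\mu$. Call $\theta$ a *vertex* if all its entries are $0$ or $1$.

**Lemma 7.** *In Setting 1:*

*(a) $d\mathcal D_\theta/d\mathcal D_1=r_\theta\circ\varphi^*$, and $r_\theta(z)=\prod_i t_i(z,\theta)/t_i(z,\theta^1)$.*

*(b) Every triple of $h^*$ satisfies $R(p_\theta,p_1)=0$ for all $\theta$. The functions $\omega_{h^*,\pi}$ are exactly the functions $r_\theta$.*

*(c) $\mathcal L_{\mathcal E}(f)$ is attained at a vertex. At a vertex, each $p_\theta(z)$ is either $0$ or at least $\mu$.*

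*(d) For $z\ne z'$, the polynomial $g_{z,z'}(\theta)=p_\theta(z)p_1(z')-p_\theta(z')p_1(z)$ is at least $\mu^2$ at some vertex.*

*Proof.* (a) List all variables in a topological order consistent with the numbering of the $V_i$. Consider the variables up to and including $V_i$. Their law under $\theta$ has density
$$\prod_{l\le i}\frac{t_l(Z,\theta)}{t_l(Z,\theta^1)}\tag{3}$$
with respect to their law under $\theta^1$, since the other kernels agree. For the full list, the density is (3) with $i=s$. This is a function of $Z=\varphi^*(X,Y)$, so it is also the density for $(X,Y)$ and for $Z$.

(b) Fix $z$ and drop it from the notation. The event $C_i$ is determined by the variables up to $V_i$, and (3) is constant on it. So $p_\theta(C_i)=Q_i\prod_{l\le i}t_l(\theta)$, with $Q_i$ independent of $\theta$. Also $p_\theta(A_i)=t_i(\theta)\,p_\theta(B_i)$. Both terms of $R_{A_i,B_i,C_{i-1}}(p_\theta,p_1)$ therefore equal
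$$Q_iQ_{i-1}\,p_\theta(B_i)\,p_1(B_i)\prod_{l\le i}t_l(\theta)\,t_l(\theta^1).$$
Interventions for $h^*$ are exactly choices of tables, and $p_1(A_i\mid B_i)=t_i(\theta^1)$. With (a), this gives the second claim.

(c) By (a), $\mathcal D_\theta$ is affine in each table, so it is a mixture of vertex environments. At a vertex with $p_\theta(z)>0$, every $t_i(z,\theta)$ equals $1$. Hence $r_\theta(z)\ge1$.

(d) Set $\theta_i(v_i\mid w_i)=1$ for every $i$, and choose $i$ with $(v_i,w_i)\ne(v_i',w_i')$. If $w_i=w_i'$, then already $\theta_i(v_i'\mid w_i')=0$. Otherwise, let row $w_i'$ put all its mass on a value other than $v_i'$. Complete this to a vertex. Then $p_\theta(z)\ge\mu$ and $p_\theta(z')=0$. ∎

For any explanation $h$ and any $\theta$, define an intervention $\pi^\theta$ by $\pi_i^\theta(A)=p_\theta(A\mid B)$, where $B\in\mathcal B_i$ contains $A$. Inside parts $B$ with $p_\theta(B)=0$, choose it arbitrarily.

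**Lemma 8.** *If $p_\theta(z)>0$, then, with all sets evaluated at $z$,*
$$r_\theta(z)=\omega_{h,\pi^\theta}(z)\prod_{i=1}^r\left(1+\frac{R_{A_i,B_i,C_{i-1}}(p_\theta,p_1)}{p_1(C_i)\,p_1(B_i)\,p_\theta(A_i)\,p_\theta(C_{i-1})}\right).$$

*Proof.* Every set contains $z$, so every probability is positive. Since $C_i=A_i\cap C_{i-1}$, the $i$-th factor equals
$$\frac{p_\theta(C_i)/p_\theta(C_{i-1})}{p_1(C_i)/p_1(C_{i-1})}\cdot\frac{p_1(A_i\mid B_i)}{p_\theta(A_i\mid B_i)}.$$
The first fractions telescope to $r_\theta(z)$, because $C_0=\mathcal Z$ and $C_r=\{z\}$. The second fractions multiply to $1/\omega_{h,\pi^\theta}(z)$. ∎

*Proof of Theorem 4.* Consider the polynomials $g_{z,z'}$, together with $\theta\mapsto R_{A,B,C}(p_\theta,p_1)$ for all triples of subsets of $\mathcal Z$. There are finitely many. So for almost every $\theta^2$, each of them vanishes at $\theta^2$ only if it vanishes on all of $\Theta$.

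Fix such a $\theta^2$. By Lemma 7(d), $r_{\theta^2}$ is injective, so decoding recovers the states. By Lemma 7(a,b), $h^*$ is kept and $\mathcal E_{h^*}=\mathcal E$.

If $h$ is kept, the polynomials of its triples vanish on $\Theta$. Lemma 8 then gives $r_\theta=\omega_{h,\pi^\theta}$ whenever all entries of $\theta$ are positive. Such $\theta$ are dense, and the set of functions $\omega_{h,\pi}$ is compact. Hence $\mathcal E\subseteq\mathcal E_h$. ∎

## C More details on finite samples (from Section 5)

We use two standard facts.

**Fact 9** (Brudnyi and Ganzburg, 1973). *Let $K\subset\mathbb R^D$ be a convex body, and let a measurable $G\subseteq K$ have a fraction $\lambda>0$ of its volume. Every polynomial $g$ of degree at most $q$ satisfies $\sup_K|g|\le(4D/\lambda)^q\sup_G|g|$.*

**Fact 10** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). *Suppose a class of events has at most $M$ traces on any $2n$ points, and let $b=2\sqrt{\log(8M/\delta)/n}$. With probability at least $1-\delta$ over $n$ samples from $P$, every event $G$ in the class satisfies $|\hat P(G)-P(G)|\le b\sqrt{P(G)}+b^2$.*

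Put $\kappa=(64m/\rho)^{s/2}$ and $\|g\|=\max_\Theta|g|$.

**Lemma 11.** *Let $g$ be a polynomial of degree at most two in each table, with $\|g\|>0$. If $\theta$ is $\rho$-smoothed, then $\Pr[\,|g(\theta)|\le t\|g\|\,]\le\kappa\,t^{1/4}$ for all $t>0$.*

*Proof.* First consider a single table. Its entries correspond to disjoint nonempty sets of states, so its range $\Theta_i$ has dimension at most $m$. The random table $\theta_i$ is uniform on a convex body $K$ that contains $(1-\rho)\bar\theta+\rho\Theta_i$, for some $\bar\theta\in\Theta_i$.

Let $q$ be a polynomial of degree at most two on $\Theta_i$, with $H=\max_{\Theta_i}|q|>0$. Every segment from $\bar\theta$ to a point of $\Theta_i$ has at least a fraction $\rho$ of its length in $K$. Fact 9 in dimension one gives $H\le(4/\rho)^2\sup_K|q|$. Applying Fact 9 on $K$ to the set $\{|q|\le tH\}$ then gives
$$\Pr[\,|q(\theta_i)|\le tH\,]\le16m\sqrt t/\rho.$$
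Consequently,
$$\mathbb E\left[\left(\frac H{|q(\theta_i)|}\right)^{1/4}\right]\le\int_0^\infty\min\Big\{1,\frac{16m}{\rho u^2}\Big\}\,du=8\sqrt{m/\rho}.\tag{4}$$

Now let $\xi\in\Theta$ maximize $|g|$, and put $G_i=|g(\theta_1,\dots,\theta_i,\xi_{i+1},\dots,\xi_s)|$. Condition on $\theta_1,\dots,\theta_{i-1}$. As a function of $\theta_i$, the polynomial inside has maximum modulus at least $G_{i-1}$. So (4) gives
$$\mathbb E\,G_i^{-1/4}\le8\sqrt{m/\rho}\;\mathbb E\,G_{i-1}^{-1/4}.$$
Since $G_0=\|g\|$, we obtain $\mathbb E\,|g(\theta)|^{-1/4}\le\kappa\|g\|^{-1/4}$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 5.* Define
$$\gamma=\mu^2\Big(\frac\delta{\kappa m^2}\Big)^4,\qquad\Lambda=\kappa^4\Big(\frac{6^m}\delta\Big)^{4/(k-1)},\qquad\Gamma_0=\frac{80m^3}{\gamma^2\mu}+\frac{180m\Lambda}{\mu^4}.$$
Since $m\ge2$, we have $\Gamma_0\le\Gamma$ for a suitable absolute $c$. We prove the bound $\Gamma_0\Delta$. Both losses lie in $[0,1]$, so we may assume $\Gamma_0\Delta<1$.

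**Three events.** Each of the following holds with probability at least $1-\delta$.

(E1) For every $e$ and every $G=\varphi^{-1}(I)\cap\varphi'^{-1}(I')$ with $\varphi,\varphi'\in\Phi$,
$$|\hat{\mathcal D}_e(G)-\mathcal D_e(G)|\le\Delta\sqrt{\mathcal D_e(G)}+\Delta^2.$$
Also, for all $f$, $\varphi$ and $j$, the empirical and true means of $\ell(f(X),Y)\mathbf 1\{\varphi=j\}$ in environment 1 differ by at most $\Delta$.

To see this, condition on the environments. Apply Fact 10 in each, with confidence $\delta/k$, to the sets $G$ and $\{\ell>t\}\cap\{\varphi=j\}$. Sauer's lemma allows $M=2(2n+1)^{2d}$, so $b=\Delta/2$. The second claim follows by integrating over $t\in[0,1]$.

(E2) The numbers $\eta(z)=p_2(z)/(p_1(z)+p_2(z))$ are pairwise at least $\gamma$ apart.

Indeed, $|\eta(z)-\eta(z')|\ge|g_{z,z'}(\theta^2)|$, because the two denominators have sum at most $2$ and hence product at most $1$. By Lemmas 7(d) and 11, each pair fails with probability at most $\delta/m^2$.

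(E3) Every triple $(A,B,C)$ of subsets of $\mathcal Z$ with $A\subseteq B$ satisfies
$$\max_{\theta\in\Theta}|R(p_\theta,p_1)|\le\Lambda\max_{2\le e\le k}|R(p_e,p_1)|.$$

There are at most $6^m$ triples, and each polynomial has degree at most two in each table. By Lemma 11 and independence, each triple fails with probability at most $(\kappa\Lambda^{-1/4})^{k-1}=\delta\,6^{-m}$.

We assume all three events from now on.

**Decoding.** Let $\bar{\mathcal D}=(\mathcal D_1+\mathcal D_2)/2$ and $G_{jz}=\{\hat\varphi=j,\ \varphi^*=z\}$. Compare the unpenalized objective at $(\hat\varphi,\hat a)$ with that at $(\varphi^*,\eta)$. By Lemma 7(a), $\frac12\mathcal D_2(G_{jz})=\eta(z)\bar{\mathcal D}(G_{jz})$. So the population difference is
$$Q=\sum_{j,z}\bar{\mathcal D}(G_{jz})\,(\hat a_j-\eta(z))^2.$$
This difference is linear in the probabilities $\mathcal D_1(G_{jz})$ and $\mathcal D_2(G_{jz})$, with coefficients of modulus at most $|\hat a_j-\eta(z)|$. By (E1) and Cauchy–Schwarz, its empirical version differs from $Q$ by at most
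$$\sum_{j,z}|\hat a_j-\eta(z)|\Big(2\Delta\sqrt{\bar{\mathcal D}(G_{jz})}+2\Delta^2\Big)\le2m\Delta\sqrt Q+2m^2\Delta^2\le\frac Q2+4m^2\Delta^2.$$
Optimality of $(\hat m,\hat\varphi,\hat a)$ now gives
$$\frac Q2-4m^2\Delta^2\le5m^2\Delta^2\,(|\mathcal Z|-\hat m).$$
Hence $\hat m\le|\mathcal Z|$ and $Q\le10m^3\Delta^2$.

Call an example *bad* if $|\hat a(\hat\varphi)-\eta(\varphi^*)|\ge\gamma/2$ on it. By Markov's inequality, bad examples have $\mathcal D_1$-probability at most $80m^3\Delta^2/\gamma^2\le\mu\Delta<\mu$. So every state $z$ contains an example that is not bad. This gives an index $j(z)$ with $|\hat a_{j(z)}-\eta(z)|<\gamma/2$.

By (E2), no index is this close to two states. Since $\hat m\le|\mathcal Z|$, the map $z\mapsto j(z)$ is a bijection. Use it to identify $[\hat m]$ with $\mathcal Z$. Then $\hat\varphi=\varphi^*$ outside the bad examples. As $r_\theta\le1/\mu$, we get $\mathcal D_e(\hat\varphi\ne\varphi^*)\le\Delta$ for every $e$.

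Put $\ell_z(f)=\mathbb E_1[\ell\,\mathbf 1\{\varphi^*=z\}]$ and $\hat\ell_z(f)=\hat{\mathbb E}_1[\ell\,\mathbf 1\{\hat\varphi=z\}]$. By (E1), for all $e$, $I\subseteq\mathcal Z$, $z$ and $f$,
$$|\hat p_e(I)-p_e(I)|\le3\Delta,\qquad|\hat\ell_z(f)-\ell_z(f)|\le2\Delta.\tag{5}$$

**Testing.** Each $R$ is a difference of two products of four probabilities. So (5) gives $|R(\hat p_e,\hat p_1)-R(p_e,p_1)|\le24\Delta$. By Lemma 7(b), $h^*$ is kept. By (E3), the triples of every kept $h$ satisfy $|R(p_\theta,p_1)|\le48\Lambda\Delta$ for all $\theta$.

Let $\theta$ be a vertex. If $p_\theta(z)>0$, then each denominator in Lemma 8 is at least $\mu^4$, by Lemma 7(c). Therefore, for every kept $h$,
$$r_\theta(z)\le\exp\big(48m\Lambda\Delta/\mu^4\big)\,\omega_{h,\pi^\theta}(z).\tag{6}$$
This also holds, trivially, if $p_\theta(z)=0$.

**Evaluating.** Put $\sigma=60m\Lambda\Delta/\mu^4$, so that $\sigma<1$. By (5), every nonempty $I$ has $|\log(\hat p_1(I)/p_1(I))|\le6\Delta/\mu$. Hence $\hat\omega_{h,\pi}$ and $\omega_{h,\pi}$ agree within a factor $e^{12m\Delta/\mu}$. Also $\mathcal L_\theta(f)=\sum_zr_\theta(z)\ell_z(f)$, so for every $\theta$,
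$$\Big|\mathcal L_\theta(f)-\sum_zr_\theta(z)\hat\ell_z(f)\Big|\le\frac{2m\Delta}\mu\le\sigma.\tag{7}$$

For a vertex $\theta$ and a kept $h$, (6) gives $r_\theta\le e^\sigma\hat\omega_{h,\pi^\theta}$. Insert this into (7), maximize over vertices, and minimize over $h$. This gives
$$\mathcal L_{\mathcal E}(f)\le e^\sigma\hat{\mathcal L}(f)+\sigma.$$
Conversely, $h^*$ is kept and each $\omega_{h^*,\pi}$ is some $r_\theta$. So (7) also gives
$$\hat{\mathcal L}(f)\le e^\sigma\big(\mathcal L_{\mathcal E}(f)+\sigma\big).$$
Since $\hat{\mathcal L}(f)\le1$, these imply $|\hat{\mathcal L}(f)-\mathcal L_{\mathcal E}(f)|\le3\sigma\le\Gamma_0\Delta$. ∎

**The two variants.** The samples enter the proof only through (E1). If (E1) holds for distributions within total variation $\varepsilon_0$ of the $\mathcal D_e$, then it holds for the $\mathcal D_e$ with $\Delta+\sqrt{\varepsilon_0}$ in place of $\Delta$.

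For a single shifting variable with at most $a$ values, allow only $h_0$ and the explanations with $r=1$ whose parts in $\mathcal B_1$ have size at most $a$. The triples of $h_0$ have $R\equiv0$, and there are at most $m^a$ other triples. So $m^a$ can replace $6^m$ in $\Lambda$.

## D More details on the sample size (from Section 6)

*Proof of Theorem 6.* **Upper bound.** Let $\Delta'=\sqrt{\log(16k2^N)/(2n)}$. By Hoeffding's inequality, with probability at least $\frac34$,
$$|\hat{\mathcal D}_e(S,y)-\mathcal D_e(S,y)|\le\Delta'\qquad\text{for all }e,\ y\text{ and }S\subseteq[N].\tag{8}$$
Accept $S$ if $|\hat{\mathcal D}_e(S,y)-\hat{\mathcal D}_1(S,y)|\le2\Delta'$ for all $e$ and $y$. Under (8), all unions of cells are accepted, and every accepted set satisfies
$$|\mathcal D_e(S,y)-\mathcal D_1(S,y)|\le4\Delta'\qquad\text{for all }e,y.\tag{9}$$

Suppose $S$ splits a cell $T$. For $e\ge2$, the quantity $\mathcal D_e(S,y)$ is $\nu(T,y)\rho'$ times a $\mathrm{Beta}(|S\cap T|,|T\setminus S|)$ variable, plus an independent term. That Beta density is at most $N$. So $\mathcal D_e(S,y)$ has density at most $N/(\mu\rho)=800N^2$.

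These $2(k-1)$ quantities depend on different rows, and so are independent. The probability that some set splitting a cell satisfies (9) is therefore at most
$$2^N\big(6400N^2\Delta'\big)^{2(k-1)}.$$
For some $n=O(N^52^{N/(k-1)})$, this is at most $\frac14$, and also $4\Delta'\le\frac18$.

Thus, with probability at least $\frac12$, (8) holds and the minimal nonempty accepted sets are the cells. On each cell, predict the majority label in the first sample. By (8), the error is within $4\Delta'$ of that of the best function of $X_1$. That function is worst-case optimal by Appendix A.

**Lower bound: a random instance.** Let $L=N/2$, and fix two inputs $x_+,x_-$. Choose uniformly a partition $T=(T_+,T_-)$ of $[N]$ into two cells of size $L$, with $x_\pm\in T_\pm$. The number of choices is $\binom{N-2}{L-1}\ge2^N/(4N)$.

Let $Y$ be uniform, and let $X$ lie in $T_Y$ with probability $\frac34$. The classifier $f_T$ that predicts $\pm1$ on $T_\pm$ has error $\frac14$ in every environment. Any other classifier disagrees with $f_T$ at some input. Concentrating that cell on this input, and the other cell on any single input, gives it error at least $\frac38+\frac18$. So a successful learner must output exactly $f_T$.

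For each label $y$, define weights
$$\lambda_y(x_y)=5L+1,\qquad\lambda_y(x_{-y})=L+1,\qquad\lambda_y(x)=1\ \text{ otherwise}.$$
Then $\lambda_y(T_y)=3N$ and $\lambda_y(T_{-y})=N$, whatever $T$ is. Take $\mathcal D_1(x,y)=\lambda_y(x)/(8N)$. This is a valid first environment with $\mu=1/(8N)$, and it does not depend on $T$. For $e\ge2$, draw the row for each cell and label $y$ independently from the Dirichlet distribution whose parameters are $\lambda_y$ restricted to that cell.

These environments are smoothed with good probability. By the Gamma representation of the Dirichlet distribution, each row equals $(1-\rho')\bar u+\rho'U$. Here $\bar u$ is the point mass at $x_+$ or $x_-$, $U$ is uniform, and $\rho'$ is an independent $\mathrm{Beta}(L,5L)$ or $\mathrm{Beta}(L,L)$ variable. Such a $\rho'$ is distributed as the $L$-th smallest of fewer than $6L$ uniform variables, so
$$\Pr[\rho'<1/100]\le\binom{6L}L100^{-L}\le2^{-N}.$$
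There are $4(k-1)$ rows, and $4N2^{-N}\le\frac12$. So with probability at least $\frac12$, every $\rho'$ is at least $1/100$. Given $T$ and any such values, we have an admissible instance. A learner attaining $n^*(N,k)$ therefore outputs $f_T$ with overall probability at least $\frac14$.

**Lower bound: a likelihood ratio.** Let $\mathbb P_T$ be the law of all the samples given $T$. Define a law $\mathbb Q$, not depending on $T$, as follows. Keep the first environment and the uniform labels. For each $e\ge2$ and $y$, draw the law of $X$ given $Y=y$ independently from $\mathrm{Dirichlet}(\lambda_y)$ on all of $[N]$.

Fix $T$. Under $\mathbb Q$, the mass $\tau$ that such a law gives to $T_y$ is $\mathrm{Beta}(3N,N)$. It is independent of the normalized restrictions to the two cells, which have exactly the Dirichlet laws used above. Thus $\mathbb P_T$ is obtained from $\mathbb Q$ by fixing each of the $2(k-1)$ masses $\tau$ at $\frac34$.

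Suppose that, among the examples with label $y$ in environment $e$, there are $u$ in $T_y$ and $v$ in $T_{-y}$. The pair $(e,y)$ then contributes to $d\mathbb P_T/d\mathbb Q$ the factor
$$\frac{(3/4)^u(1/4)^v}{\mathbb E[\tau^u(1-\tau)^v]}=\frac{b_{3N+u,\,N+v}(3/4)}{b_{3N,\,N}(3/4)},$$
where $b_{i,j}$ is the $\mathrm{Beta}(i,j)$ density. This is the density-ratio identity of Dickey (1971).

With $M=i+j-2$, we have
$$b_{i,j}(3/4)=(M+1)\Pr[\mathrm{Bin}(M,3/4)=i-1].$$
By Stirling's formula, the largest atom of $\mathrm{Bin}(M,3/4)$ has mass of order $M^{-1/2}$. So the numerator is $O(\sqrt{N+n})$. The denominator is $\Omega(\sqrt N)$, because $3N-1$ is the mode of $\mathrm{Bin}(4N-2,3/4)$. Hence, for an absolute constant $c_3$,
$$\frac{d\mathbb P_T}{d\mathbb Q}\le\big(c_3(1+n/N)\big)^{k-1}.$$

The events $\{\hat f=f_T\}$ are disjoint for different $T$, so their $\mathbb Q$-probabilities sum to at most one. This remains true for a randomized learner. Averaging over $T$ gives
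$$\frac14\le\frac{4N}{2^N}\big(c_3(1+n/N)\big)^{k-1}.$$
Therefore $c_3(1+n/N)\ge2^{N/(k-1)}/(16N)$, which is the lower bound with $c_1=1/(16c_3)$. The last claim of the theorem follows from the two bounds and $n+N\le(N+1)n$. ∎
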